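# A Short Proof of a Corrected Convergence Bound for Hierarchical Federated Learning with Mobile Devices

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hierarchical federated learning (HFL), devices move between edge servers, and only a random sample of them trains at each step. Zhang et al. (ICDCS 2024) stated a non-convex convergence bound for this setting, assuming smooth losses, an objective bounded below, and unbiased stochastic gradients with bounded second moments. Under these assumptions, we analyze the update recursion on which their proof rests, using one second-moment estimate, one drift identity and one descent inequality. The proof covers all device trajectories, all positive sampling probabilities and all learning rates. It gives their bound, with smaller constants, once one term is multiplied by $I^2$, where $I$ is the number of local updates. It gives their inequality unchanged when $I$ or the learning rate is below an explicit threshold. The theorem as printed is false: three scalar examples show that the factor $I^2$ cannot be omitted in general, and that each of the two printed aggregation rules can prevent convergence.**

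## I. Introduction

Hierarchical federated learning (HFL) trains a model on three levels. Devices run stochastic gradient descent (SGD), edge servers combine the work of nearby devices, and a cloud server occasionally synchronizes the edges. When devices move, each edge model carries updates from devices that have since left. Zhang, Zheng, Li, Wu and Chen [1] designed the sampling algorithm MACH for this situation. It is based on their Theorem 1, which states that

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar w^t)\|^2\le\frac{2(f^0-f^*)}{\gamma IT}+\Big[\gamma LI+\frac{\gamma^2L^2I^2}{2}+2(1+M)T_g^2\gamma^2L^2\Big]\bar S. \tag{1}
$$

Here $M$ devices have $L$-smooth losses, each time step contains $I$ local updates with learning rate $\gamma$, and the cloud acts every $T_g$ steps. The point $\bar w^t$ is a virtual global model. The quantity $\bar S$ is the average of $G_m^2/q_m^t$ over devices and steps, where $G_m^2$ bounds the second moment of device $m$'s unbiased stochastic gradient and $q_m^t$ is its sampling probability.

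Proving (1) raises two challenges. The first is the drift between the local models and $\bar w^t$. The only argument for (1) that we know is the sketch in [1, Appendix A]. It expands the squared drift into a cloud–edge term, an edge–device term and a cross term, and treats each separately. It outlines the first two estimates and sets the cross term to zero, although this term can be positive.

The second challenge is that the statement needs repair. The last term of (1) lacks a factor $I^2$. In addition, the sketch starts from a recursion that aggregates model *updates* [1, Eq. (19)], whereas the printed algorithm aggregates *models*. Under sampling and mobility these are different procedures.

In this work, we write the whole drift as one sum of at most $T_g$ vectors and apply the Cauchy–Schwarz inequality to it. There is no cross term to evaluate. A single second-moment estimate controls both the edge updates in this sum and the quadratic term of the descent inequality. The surrounding framework is the standard perturbed-iterate method [2]–[4].

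Our contributions, under Assumptions 1–3 below, are as follows:

- For the recursion analyzed in [1], we give a short, complete proof of a bound stronger than (1) with $I^2$ restored. Mobility and the learning rate are unrestricted.
- For the same recursion, we recover (1) unchanged under explicit conditions. These include $I=1$, $T_g=1$, and every sufficiently small $\gamma$.
- We show that the printed inequality, the printed edge rule and the printed cloud rule each fail on their own. We also bound the extra error caused by keeping the printed cloud rule.

## II. Preliminaries

This section describes the network and the training process, and identifies where they differ from the printed algorithm of [1].

### A. Edges and Mobile Devices

Let $\mathcal M$ be a set of $M$ devices and $\mathcal N$ a finite set of edges. At step $t$, edge $n$ serves the set $\mathcal M_n^t$, and these sets partition $\mathcal M$. As in [1], the trajectories are arbitrary but given. Write $p_n^t=|\mathcal M_n^t|/M$.

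The cloud acts after each step $t$ with $t\bmod T_g=0$. This divides the steps $0,\dots,T-1$ into *periods* of at most $T_g$ consecutive steps. Define

$$
\rho=\max\big\{p_n^t/p_n^s:\ n\in\mathcal N,\ s\le t\text{ in the same period},\ p_n^s>0\big\}.
$$

We always have $1\le\rho\le M$. If the number of devices at each edge is constant within each period, then $\rho=1$, however often devices exchange places.

### B. HFL with Arbitrary Sampling Probabilities

The objective $f=\frac1M\sum_mF_m$ is bounded below by $f^*$. Put $f^0=f(w^0)$ and $\eta=\gamma I$. In a period consisting of the steps $r,\dots,R-1$, every edge starts from the cloud model $w^r$, and training proceeds as follows.

*1) Device Sampling:* Device $m$ participates at step $t$ with a given probability $q_m^t\in(0,1]$. Its participation indicator is $\mathbb 1_m^t$. The vector of indicators at step $t$ is independent of the past and of all mini-batches. Indicators of different devices may be dependent.

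*2) Local Updating:* Device $m\in\mathcal M_n^t$ starts from the edge model, $w_m^{t,0}=w_n^t$, and computes

$$
w_m^{t,\tau+1}=w_m^{t,\tau}-\gamma g_m^{t,\tau},\qquad \tau=0,\dots,I-1, \tag{2}
$$

where $g_m^{t,\tau}=g_m(w_m^{t,\tau},\xi_m^{t,\tau})$ uses a fresh mini-batch. Following [5], we define these iterates for unsampled devices too. They receive zero weight below.

*3) Edge Aggregation:* Edge $n$ applies the reweighted average update:

$$
w_n^{t+1}=w_n^t-\eta u_n^t,\qquad u_n^t=\frac1{I|\mathcal M_n^t|}\sum_{m\in\mathcal M_n^t}\sum_{\tau=0}^{I-1}\frac{\mathbb 1_m^t}{q_m^t}\,g_m^{t,\tau}. \tag{3}
$$

An empty edge has $u_n^t=0$.

*4) Edge-to-Cloud Communication:* Let $u^t=\sum_np_n^tu_n^t$. The virtual global model is

$$
\bar w^t=w^r-\eta\sum_{s=r}^{t-1}u^s,\qquad r\le t<R, \tag{4}
$$

and the next cloud model is

$$
w^R=w^r-\eta\sum_{s=r}^{R-1}u^s. \tag{5}
$$

To implement (5), edge $n$ uploads the single vector $\sum_sp_n^su_n^s$. Equations (4) and (5) give $\bar w^{t+1}=\bar w^t-\eta u^t$ for every $t$. This is exactly the recursion in the first equality of [1, Eq. (19)].

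The printed algorithm instead uses the rules [1, Eqs. (5) and (6)]:

$$
w_n^{t+1}=\frac1{|\mathcal M_n^t|}\sum_{m\in\mathcal M_n^t}\frac{\mathbb 1_m^t}{q_m^t}\,w_m^{t,I}, \tag{3$'$}
$$

$$
w^R=\sum_np_n^{R-1}w_n^R. \tag{5$'$}
$$

On non-empty edges, (3′) agrees with (3) under full participation. Given (3), rule (5′) agrees with (5) when the edge populations are constant within each period. In that case, $\bar w^t$ is the population-weighted average of the edge models, as in [1].

## III. Convergence under Mobility-aware Sampling

We first state our bound, and then deduce the bound of [1] from it.

### A. Convergence Analysis

We use the assumptions of [1]. Each holds for all devices $m$ and all points $w,w'$.

**Assumption 1** *(Smoothness).* $\|\nabla F_m(w)-\nabla F_m(w')\|\le L\|w-w'\|$.

**Assumption 2** *(Unbiasedness).* $\mathbb E_\xi\, g_m(w,\xi)=\nabla F_m(w)$.

**Assumption 3** *(Bounded second moment).* $\mathbb E_\xi\|g_m(w,\xi)\|^2\le G_m^2$.

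We correct two evident misprints. Assumption 1 of [1] has $\|w-w'\|^2$ on the right, which would force every gradient to be constant. Also, the denominator $|\mathcal N|$ in [1, Eq. (7) and Algorithm 1] should be $|\mathcal M|$, as in [1, Eqs. (6) and (19)].

Define

$$
S_t=\frac1M\sum_{m\in\mathcal M}\frac{G_m^2}{q_m^t},\qquad \bar S=\frac1T\sum_{t=0}^{T-1}S_t.
$$

**Lemma 1** (Second Moment of the Updates). *Under Assumption 3, for every step $t$,*

$$
\mathbb E\|u^t\|^2+\sum_np_n^t\,\mathbb E\|u_n^t-u^t\|^2=\sum_np_n^t\,\mathbb E\|u_n^t\|^2\le S_t.
$$

**Proof.** The equality holds because $u^t$ is the mean of the $u_n^t$ under the weights $p_n^t$. By Jensen's inequality, the middle expression is at most the average over $m$ and $\tau$ of $\mathbb E\|\mathbb 1_m^tg_m^{t,\tau}/q_m^t\|^2$. Since $\mathbb 1_m^t$ is independent of $g_m^{t,\tau}$, each such term is at most $G_m^2/q_m^t$. ■

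**Theorem 1** (Convergence Upper Bound). *Let Assumptions 1–3 hold, and let training follow (2)–(5). For all trajectories, all probabilities $q_m^t\in(0,1]$, all $\gamma>0$ and all positive integers $I,T_g,T$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar w^t)\|^2\le\frac{4(f^0-f^*)}{3\gamma IT}+\Big[\frac23\gamma LI+\frac43\rho\,T_g^2\gamma^2L^2I^2\Big]\bar S. \tag{6}
$$

**Proof.** The complete proof is in Appendix A. ■

**Remark 1.** The factor $\rho$ does not depend on the sampling probabilities. Minimizing (6) over them therefore amounts to minimizing $\sum_{m\in\mathcal M_n^t}G_m^2/q_m^t$ at each edge, which is the objective identified in [1].

### B. Relation to the Bound of Zhang et al.

The following two corollaries are proved in Appendix B.

**Corollary 1.** *Assume the setting of Theorem 1.*

*(a) Inequality (1) always holds with $T_g^2$ replaced by $T_g^2I^2$.*

*(b) Inequality (1) holds unchanged under any one of the conditions*

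$$
\rho I^2\le\tfrac32(1+M),\qquad 4\rho\,T_g^2\gamma LI\le1,\qquad T_g=1.
$$

**Remark 2.** Part (a) is (1) with the cloud period counted in SGD updates, as in [6]. In part (b), the first condition holds for all trajectories when $I=1$. When $\rho=1$, it also covers the values $M=100$ and $I\le12$ used in the experiments of [1]. If $\gamma$ is proportional to $1/\sqrt T$, the second condition holds for all trajectories once $T$ is large.

The printed cloud rule can be kept at the cost of one additional term. For a step $t$ whose period ends with step $R-1$, put

$$
\chi_t=\Big(\sum_{n:\,p_n^t>0}\frac{(p_n^{R-1}-p_n^t)^2}{p_n^t}\Big)^{1/2}.
$$

**Corollary 2.** *In Theorem 1, replace (5) by (5′), keeping the edge rule (3) and the virtual model (4). Then (6) holds with $\frac4{3T}\sum_{t=0}^{T-1}\chi_tS_t$ added to its right side.*

The added term is zero when the populations are constant within periods. It does not shrink with $\gamma$, and the third example below shows that some such term is unavoidable.

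## IV. Counterexamples to the Printed Statement

This section shows that each of the three corrections is needed.

### A. Common Settings

All examples use convex losses on $\mathbb R$, exact gradients and $L=1$, and in each of them $f$ attains its minimum. We specify the losses by their derivatives. The notation $[x]_a^b$ means $x$ clipped to the interval $[a,b]$.

### B. Examples and Analysis

*1) The missing factor $I^2$:* This example is a clipped version of the linear–quadratic pair used to exhibit client drift in [7]. Let $M$ be even, $IT_g\ge4$ and $\theta=\gamma IT_g\le1$. Put $b=1+\theta/4$. Two edges each hold half of the devices, nobody moves, and everybody participates. The printed rules therefore coincide with ours, and $\rho=1$.

Take $F_m'(w)=1$ on the first edge and $F_m'(w)=[w-b]_{-2}^0$ on the second, so that $\bar S=5/2$. Start from $w^0=-1$. We claim that

$$
|f'(\bar w^t)|^2\ge\theta^2/256\qquad\text{for every }t. \tag{7}
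$$

Consider a period started at $0$. After $k$ SGD updates, the average of the two edges' iterates is

$$
a_k=\tfrac12\big(b(1-(1-\gamma)^k)-\gamma k\big).
$$

For $k\le IT_g$, Bernoulli's inequality gives $a_k\le(b-1)\gamma k/2\le\theta/8$. For $k=IT_g$, we have $k\gamma=\theta\le1$ and $k\ge4$, so

$$
1-(1-\gamma)^k\le\theta-\tbinom k2\gamma^2+\tbinom k3\gamma^3\le\theta-\tfrac23\tbinom k2\gamma^2\le\theta(1-\theta/4).
$$

Hence $a_{IT_g}\le0$.

Since $\gamma\le1$, a gradient update is a nondecreasing function of its starting point. Both upper bounds therefore hold for any period started at a point $w\le0$. The initial period has one step and ends at $w^1\le-1+\gamma I/2<0$. By induction, every cloud model is at most $0$ and every $\bar w^t$ is at most $\theta/8$. Thus $f'(\bar w^t)\le f'(\theta/8)=-\theta/16$, which proves (7).

Now suppose also that $I^2\ge2500(1+M)$ and $T_g^2\gamma I\ge2500$. Then $\gamma I\le\theta^2/2500$. As $T\to\infty$, the right side of (1) tends to a limit of at most

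$$
\frac52\cdot\frac{1+\frac12+2}{2500}\,\theta^2=0.0035\,\theta^2<\frac{\theta^2}{256}.
$$

So (1) fails for large $T$. One admissible choice is $M=2$, $I=100$, $T_g=2500$ and $\gamma=4\cdot10^{-6}$.

Consequently, for $\rho=1$, even $M$ and $\gamma LIT_g\le1$, the region given by the first two conditions of Corollary 1(b) is optimal up to absolute constants. We make no such claim about the dependence on $\rho$.

The example also shows that the cross term $\langle\bar w^t-w_n^t,\,w_n^t-w_m^{t,\tau}\rangle$ in [1, Eq. (23)] need not vanish. After the first step of a period, the two edge models lie on opposite sides of $\bar w^t$, and every device moves further outward. The term is then positive for all $\tau\ge1$.

*2) The printed edge rule:* Take one edge and one device, with $q^t=1/2$ and $f'(w)=[w-1]_{-1}^1$. Start at the minimizer $w^0=1$. Rule (3′) resets the model to $0$ whenever the device is not sampled, and $|f'(0)|=1$. The left side of (1) is therefore at least $1/4$ for $T\ge2$. The right side tends to $0$ with $\gamma$, with or without the factor $I^2$.

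*3) The printed cloud rule:* Take three devices, two edges, full participation, $I=1$, $T_g=2$, $\gamma\le1/3$ and $w^0=0$. Let $F_1'=-1$ and $F_2'(w)=F_3'(w)=[w+2]_{-1}^1$. On $[-1,\infty)$, the three gradients are $-1,1,1$ and $f'=1/3$. The edges serve $\{1,2\}$ and $\{3\}$ at even steps, and $\{1\}$ and $\{2,3\}$ at odd steps.

The first cloud model is $x=-\gamma/3$. In the next period, the edge models move to $(x+\gamma,\,x-\gamma)$ and then to $(x+\gamma,\,x-2\gamma)$. All these points exceed $-1$. Rule (5′) returns

$$
\tfrac23(x+\gamma)+\tfrac13(x-2\gamma)=x,
$$

so this period repeats forever. The left side of (1) equals $1/9$ for every $T$. With $\gamma=1/\sqrt T$, the right side tends to $0$.

## V. Related Work

### A. Hierarchical Federated Learning

Following a virtual sequence whose gradients are evaluated at nearby points is the perturbed-iterate method of Mania et al. [2]. Stich [3] and Yu et al. [4] applied it to local SGD, bounding the drift by unrolling to the last synchronization. Bounding the spread of the iterates by a second moment also appears in [3]. These ideas underlie our proof.

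For fixed groups, Wang et al. [6] analyzed the two levels of drift separately. Under bounded variance and divergence assumptions and a learning-rate restriction, this separation shows the benefit of local aggregation. A bound of the form (1) does not need it. Liu et al. [8] treated strongly convex losses with clients attached to several edges. For moving devices, Feng et al. [9] studied participants lost during handover, and Chen et al. [10] studied convex losses when devices carry their models between edges. Our third example is an instance of the objective inconsistency described by Wang et al. [11], caused here by changing edge populations.

### B. Device Sampling

Apart from [1], the closest work is that of Perazzone et al. [5], who proved a non-convex bound with arbitrary sampling probabilities for a single server. The update-based rule (3) is their rule applied at each edge. Zhagypar et al. [12] reweighted updates by inverse success probabilities in a hierarchy with fixed clusters and unreliable links. The mobile model studied here, and the form of the bound in terms of $G_m^2/q_m^t$, come from [1].

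## VI. Conclusion

For the recursion analyzed by Zhang et al., and under their assumptions, convergence follows from a second-moment estimate, a drift identity and a descent inequality. The result implies their bound for all parameters once the factor $I^2$ is restored, and implies the printed inequality under the conditions of Corollary 1(b). The counterexamples show that the unrestricted printed statement does not hold.

## Appendix A: Proof of Theorem 1

Fix a step $t$, and let $r$ be the first step of its period. Draw $(m,\tau)$ uniformly from $\mathcal M\times\{0,\dots,I-1\}$, independently of training, and let $n$ be the edge of $m$ at step $t$. Expectations include this draw. Put $D_t=\mathbb E\|\bar w^t-w_m^{t,\tau}\|^2$.

*Drift.* By (2)–(4),

$$
\bar w^t-w_m^{t,\tau}=\sum_{s=r}^{t-1}\eta(u_n^s-u^s)+\gamma\sum_{\sigma<\tau}g_m^{t,\sigma}. \tag{8}
$$

Regard the last sum as one vector. By Assumption 3, its second moment is at most $\gamma^2\mathbb E[\tau^2G_m^2]\le\eta^2S_t$. For the other vectors, Lemma 1 gives

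$$
\mathbb E\|u_n^s-u^s\|^2=\sum_\nu p_\nu^t\,\mathbb E\|u_\nu^s-u^s\|^2\le\rho\sum_\nu p_\nu^s\,\mathbb E\|u_\nu^s-u^s\|^2+\mathbb E\|u^s\|^2\le\rho S_s,
$$

where $\mathbb E\|u^s\|^2$ accounts for any edges that were empty at step $s$. The right side of (8) is a sum of at most $T_g$ vectors, so Cauchy–Schwarz yields

$$
D_t\le\rho\,T_g\eta^2\sum_{s=r}^tS_s. \tag{9}
$$

*Descent.* Let $a=\nabla f(\bar w^t)$ and $e=\nabla F_m(w_m^{t,\tau})-\nabla F_m(\bar w^t)$. The vector $a$ is determined before step $t$. Averaging over the indicators and then using Assumption 2, we obtain

$$
\mathbb E\langle a,u^t\rangle=\mathbb E\langle a,\nabla F_m(w_m^{t,\tau})\rangle=\mathbb E\|a\|^2+\mathbb E\langle a,e\rangle\ge\tfrac34\mathbb E\|a\|^2-L^2D_t.
$$

The inequality uses $\|a/2+e\|^2\ge0$ and Assumption 1. Since $f$ is $L$-smooth and $\mathbb E\|u^t\|^2\le S_t$ by Lemma 1,

$$
\mathbb Ef(\bar w^t-\eta u^t)\le\mathbb Ef(\bar w^t)-\frac{3\eta}4\mathbb E\|\nabla f(\bar w^t)\|^2+\eta L^2D_t+\frac{L\eta^2}2S_t. \tag{10}
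$$

Sum (10) over $t$. As $\bar w^{t+1}=\bar w^t-\eta u^t$, the function values telescope to at most $f^0-f^*$. Each $S_s$ occurs in (9) for at most $T_g$ values of $t$, so $\sum_tD_t\le\rho\,T_g^2\eta^2T\bar S$. Dividing by $3\eta T/4$ gives (6). ■

## Appendix B: Proofs of the Corollaries

**Proof of Corollary 1.** Put $\lambda=\gamma LI$. The first term of (6) is at most that of (1). The coefficients of $\bar S$ in (6) and (1) are, respectively,

$$
\tfrac23\lambda+\tfrac43\rho\,T_g^2\lambda^2\qquad\text{and}\qquad\lambda+\tfrac12\lambda^2+2(1+M)T_g^2\lambda^2/I^2.
$$

Part (a) follows from $\rho\le M$. In part (b), the term $\frac43\rho T_g^2\lambda^2$ is at most $2(1+M)T_g^2\lambda^2/I^2$ under the first condition, and at most $\lambda/3$ under the second. If $T_g=1$, only the last sum in (8) is present, and $\mathbb E\tau^2\le I^2/3$ gives $D_t\le\eta^2S_t/3$. Summing (10) then gives the coefficient $\frac23\lambda+\frac49\lambda^2\le\lambda+\frac12\lambda^2$. ■

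**Proof of Corollary 2.** Inequalities (9) and (10) do not use (5), so they remain valid. Only the telescoping changes. At the end of a period, (3), (4) and (5′) give

$$
w^R-(\bar w^{R-1}-\eta u^{R-1})=\eta\sum_{s=r}^{R-1}\sum_n(p_n^s-p_n^{R-1})u_n^s.
$$

By Cauchy–Schwarz and Lemma 1, the inner sum has expected norm at most $\chi_s\sqrt{S_s}$. Assumptions 2 and 3 give $\|\nabla f\|\le\frac1M\sum_mG_m\le\sqrt{S_s}$ everywhere, for every $s$. Therefore

$$
\mathbb Ef(w^R)-\mathbb Ef(\bar w^{R-1}-\eta u^{R-1})\le\eta\sum_{s=r}^{R-1}\chi_sS_s.
$$

The sum of (10) gains at most $\eta\sum_t\chi_tS_t$, and division by $3\eta T/4$ gives the stated term. ■
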